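# Shadowing low precision Euler-Maruyama paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rounding error accumulated over $N$ Euler-Maruyama steps with unit roundoff $\varrho$ is usually put at $\sqrt N\varrho$. This compares the computed path with the exact path driven by the same random variables. We show that the computed path stays within $O(\varrho+N\varrho^2)$, in every $L^p$, of an exact Euler-Maruyama path driven by *other* independent Gaussian random variables, which we construct at constant cost per step. The result is for round to nearest even arithmetic without overflow or underflow, with exact Gaussian inputs and $N\varrho^2$ small, and uses no statistical model of rounding. It covers scalar autonomous equations with Lipschitz coefficients vanishing at zero, a diffusion comparable to $|x|$, and a piecewise smooth drift which on each piece is zero or has slope bounded away from zero. Geometric Brownian motion is an example. In its driftless case the order is optimal, and no coupling adapted to a common filtration improves on $\sqrt N\varrho$. For Lipschitz functionals, the new coupling reduces the variance bound for the precision correction in nested multilevel Monte Carlo from $O(N\varrho^2)$ to $O(\varrho^2+N^2\varrho^4)$.

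**Keywords:** rounding error, floating point, shadowing, the Euler-Maruyama scheme, Wasserstein distance, and multilevel Monte Carlo.

**MSC subject classification:** 65G50, 65C30, 65C05, and 60H35.

## 1 Introduction

A finite precision calculation can be judged in two ways. We can ask how far its output is from the exact output, or whether it is nearly the exact output for some other acceptable input. The second question suits Monte Carlo simulation, where one sequence of independent Gaussian random variables is as acceptable as any other.

For the Euler-Maruyama scheme, attention has gone to the first question. Omland [1] gives a worst case error of order $N\varrho$. Arciniega and Allen [2] model the local errors as zero mean Gaussian noise and obtain $\sqrt N\varrho$. Giles and Sheridan-Methven [3], whose setting we adopt, distinguish two local errors. One, $\eta$, comes from adding the increment to the state. A smaller but possibly systematic one, $\eta'$, comes from adding the drift to the diffusion. In their model each contributes $\sqrt N\varrho$, and they use Kahan compensated summation [4] to remove the first. Haas and Giles [5] develop a related model for fixed point arithmetic.

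We ask the second question: how close is the computed path to *some* correctly distributed exact path? If rounding errors were independent Gaussian noise, they could simply be merged into the Wiener increments. However, a rounded value lies on a grid and a Gaussian one does not, so every step has a mismatch of size $\varrho$. We will see that these mismatches must accumulate if both paths receive fresh noise in a common filtration.

Our contribution is a coupling in which they cancel. Under the assumptions of section 2.1 it gives the distance $O(\varrho+N\varrho^2)$, which is optimal for driftless geometric Brownian motion. Thus for up to $1/\varrho$ steps, an uncompensated path is an exact path to within $O(\varrho)$. The proof also accounts for the systematic errors. One of these acts near the powers of two. The other averages out when the drift varies, but can be of order $\sqrt N\varrho$ when the drift is nearly flat.

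Shadowing of computed orbits is familiar from chaotic dynamics [6]. Changing the coupling to improve pathwise bounds goes back to strong approximation [7], and Alfonsi, Jourdain, and Kohatsu-Higa [8] apply it to the discretisation error of the Euler scheme. Backhoff-Veraguas, Källblad, and Robinson [9] study couplings of scalar diffusions adapted to a common filtration. Our construction combines triangular dither [10], the innovations of a filter [11], and Rosenblatt's transformation [12]. The estimates use discrete versions of Tanaka's formula and Gordin's martingale approximation [13].

Section 2 states and proves the upper and lower bounds. Section 3 applies them to multilevel Monte Carlo, and section 4 concludes.

## 2 Shadowing numerical solutions to stochastic differential equations

### 2.1 Floating point paths

Let $\varrho\le 1/4$ be a power of two. The *floats* $\overline{\mathbb R}$ are zero and the numbers $\pm j2^k$, for integers $j,k$ with $1/(2\varrho)\le j<1/\varrho$. A *binade* is an interval $\pm[2^k,2^{k+1})$. A *gap* is an interval between adjacent non zero floats, and a *midpoint* is the centre of a gap. The gap containing $t$ has length $h(t)\in[\varrho|t|,2\varrho|t|]$. Rounding to nearest even is denoted by $R$. It is odd and non decreasing, and $|R(t)-t|\le\varrho|t|$.

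We consider $\mathrm dX_t=a(X_t)\,\mathrm dt+b(X_t)\,\mathrm dW_t$ on $[0,1]$, with time step $\delta=1/N$. Let $A_x$ and $s_x$ be the computed values of $a(x)\delta$ and $b(x)\sqrt\delta$. With the order of operations in [3], the computed path is $\overline X_{n+1}=\Psi_{\overline X_n}(Z_n)$, where
$$\Psi_x(z)=R(x+D_x(z)),\qquad D_x(z)=R(A_x+R(s_xz)),$$
and the $Z_n$ are independent standard Gaussian random variables. We call the variant $D_x(z)=R(A_x+s_xz)$ *fused*. The exact path driven by a sequence $Z'_n$ is
$$\widehat X_{n+1}=\widehat X_n+a(\widehat X_n)\delta+b(\widehat X_n)\sqrt\delta Z'_n.$$
Both paths start from a float $x_0$. We fix a constant $K\ge1$.

**Assumption 2.1.** The functions $a$ and $b$ are $K$-Lipschitz, $a(0)=b(0)=0$, $|b(x)|\ge|x|/K$, and $|x_0|\le K$. The computed coefficients satisfy
$$|A_x-a(x)\delta|\le K\varrho\delta|x|,\qquad |s_x-b(x)\sqrt\delta|\le K\varrho\sqrt\delta|x|,$$
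and $A_x=0$ whenever $a(x)=0$.

**Assumption 2.2.** Every binade splits into at most $K$ intervals. On each of these, either $a\equiv0$, or $a$ is $C^2$ with $|a'(x)|\ge1/K$ and $|xa''(x)|\le K$.

The coefficients of any geometric Brownian motion with non zero volatility satisfy both assumptions for some $K$.

**Theorem 2.1.** *There is a $\kappa_0>0$, depending only on $K$, with the following property. Suppose assumptions 2.1 and 2.2 hold and $\sqrt N\varrho\le\kappa_0$. Then, on an extension of the probability space, there are independent standard Gaussian random variables $Z'_0,\dots,Z'_{N-1}$ such that for every $p\in[2,\infty)$
$$\Big\|\max_{n\le N}|\overline X_n-\widehat X_n|\Big\|_p\le C(\varrho+N\varrho^2),$$
where $C$ depends only on $K$ and $p$. For the fused scheme, assumption 2.2 is not needed.*

Throughout the proof we write
$$\kappa=\sqrt N\varrho,\qquad \epsilon=\varrho+\kappa^2,\qquad \sigma_x=b(x)\sqrt\delta,\qquad w_x(t)=\frac{t-x-a(x)\delta}{\sigma_x}.$$
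Note that $\kappa\sqrt\delta=\varrho$, $\epsilon\delta=\varrho\delta+\varrho^2$, and $\epsilon\le2\kappa$. Assumption 2.1 and $\kappa\le\kappa_0$ are always in force, and we decrease $\kappa_0$ finitely many times. The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $K$ and on the order of any moment being taken. The variable $Z$ is standard Gaussian, with density $\phi$ and distribution function $\Phi$.

We make two reductions. First, replacing $b$ and $s_x$ by their absolute values only changes the signs of the driving variables predictably, so we take $b\ge0$. Then $\Psi_x$ is non decreasing. Second, multiplication by $\pm2^k$ commutes with $R$ and preserves the assumptions on the coefficients. Estimates for one step from $x\ne0$ therefore need only be proved for $x\in[1,2)$. The state zero is absorbing.

The relative error bound for $R$ gives
$$\begin{aligned}|D_x(z)-a(x)\delta-\sigma_xz|&\le C\varrho\sigma_x(1+|z|),\\ |\Psi_x(z)-x-a(x)\delta-\sigma_xz|&\le C\kappa\sigma_x(1+|z|).\end{aligned}\tag{1}$$
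For a midpoint $m$, define the threshold $z_x(m)=\sup\{z:\Psi_x(z)<m\}$, so that $\mathbb P(\Psi_x(Z)<m)=\Phi(z_x(m))$. We have $x+D_x(z)\le m$ below the threshold and $x+D_x(z)\ge m$ above it. Using (1), and also $|t|\le C|x|(1+|w_x(t)|)$, we obtain
$$|z_x(m)-w_x(m)|\le C\varrho(1+|w_x(m)|),\qquad h(t)\le C\kappa\sigma_x(1+|w_x(t)|).\tag{2}$$
Lastly, the bias of one step is
$$\beta(x)=\mathbb E\Psi_x(Z)-x-a(x)\delta,$$
and the transition operator is $Qf(x)=\mathbb Ef(\Psi_x(Z))$.

### 2.2 Recovering exact random variables

The idea is to blur each computed value over its two neighbouring gaps, and to extract Gaussian variables as an observer of the blurred values alone would. For a float $g\ne0$, let $\Lambda_g$ be the piecewise linear hat function which is one at $g$ and zero at the other floats.

> **Algorithm 1.** Let $\pi_0$ be the point mass at $x_0$. For $n=0,\dots,N-1$:
>
> 1. Put $\nu(g)=\sum_x\pi_n(x)\,\mathbb P(\Psi_x(Z)=g)$, and $q_g=\nu(g)/\int\Lambda_g$ for $g\ne0$.
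> 2. Using fresh randomness, draw $\xi_{n+1}$ from the density proportional to $\Lambda_{\overline X_{n+1}}$.
> 3. Output $Z'_n=\Phi^{-1}(F(\xi_{n+1}))$, where $F(y)=\nu(0)\mathbf 1_{\{y\ge0\}}+\int_{-\infty}^y\sum_gq_g\Lambda_g$.
> 4. Let $\pi_{n+1}(g)$ be proportional to $q_g\Lambda_g(\xi_{n+1})$.
>
> If $\overline X_{n+1}=0$, instead set $\xi_{n+1}=0$, draw $\Phi(Z'_n)$ uniformly from $[F(0-),F(0)]$, and let $\pi_{n+1}$ be the point mass at zero.

Let $\mathcal G_n$ be generated by $\xi_1,\dots,\xi_n$ and $Z'_0,\dots,Z'_{n-1}$. By Bayes' rule and induction, $\pi_n$ is the law of $\overline X_n$ given $\mathcal G_n$, and $F$ is the distribution function of $\xi_{n+1}$ given $\mathcal G_n$. Hence $Z'_n$ is standard Gaussian and independent of $\mathcal G_n$, so the outputs are exactly independent Gaussians.

The law $\pi_n$ is carried by two adjacent floats. Its mean $Y_n$ therefore satisfies $|Y_n-\overline X_n|\le2\varrho|\overline X_n|$. We will show that $Y$ obeys the exact recursion with a much smaller local error than $\overline X$ does.

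**Lemma 2.2.** *If a random variable $\zeta$ takes values in a subinterval of $[-M,M]$ of length $r$, then $|\Phi^{-1}(\mathbb E\Phi(\zeta))-\mathbb E\zeta|\le2r^2M$.*

*Proof.* The number $z=\Phi^{-1}(\mathbb E\Phi(\zeta))$ lies in the same subinterval, which settles the case $rM>1$. Otherwise $|\phi(t)/\phi(z)-1|\le2rM$ on the subinterval, and the claim follows from $\mathbb E\int_z^\zeta\phi(t)/\phi(z)\,\mathrm dt=0$. ∎

**Lemma 2.3.** *We have $Y_{n+1}=Y_n+a(Y_n)\delta+b(Y_n)\sqrt\delta Z'_n+e_n$, where*
$$|e_n|\le C\epsilon\sqrt\delta\,|Y_n|(1+|Z_n|)^3,\qquad \mathbb E(e_n\mid\mathcal G_n)=\mathbb E(\beta(\overline X_n)\mid\mathcal G_n)+O(\varrho\delta|Y_n|).$$

*Proof.* If $Y_n=0$, then $\overline X_n=0$ and $e_n=0$. Otherwise write $Y=Y_n$, $y=\xi_{n+1}$, $\sigma=\sigma_Y$, $w=w_Y(y)$, and $M=1+|w|$.

Every $x$ charged by $\pi_n$ has $|x-Y|\le2\varrho|Y|$. This gives the second claim, since $\mathbb E(Y_{n+1}\mid\mathcal G_n)=\mathbb E(\overline X_{n+1}\mid\mathcal G_n)$. Together with (1) and $|y-\overline X_{n+1}|\le2\varrho|\overline X_{n+1}|$, it also gives $M\le C(1+|Z_n|)$. As
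$$e_n=\sigma(w-Z'_n)+(Y_{n+1}-y),$$
it suffices to bound both terms by $C\epsilon\sigma M^3$.

Suppose $y$ lies in a gap $(g,g')$ of length $h$ and midpoint $m_1$. Let $m_0<m_1<m_2$ be consecutive midpoints, so that $\int\Lambda_g=m_1-m_0$ and $\int\Lambda_{g'}=m_2-m_1$. Integrating the hat functions gives
$$F(y)=\sum_x\sum_{i=0}^2\pi_n(x)\lambda_i\,\Phi(z_x(m_i)),\tag{3}$$
where
$$\lambda_0=\frac{(g'-y)^2}{2h(m_1-m_0)},\qquad\lambda_2=\frac{(y-g)^2}{2h(m_2-m_1)},\qquad\lambda_1=1-\lambda_0-\lambda_2.$$
The weights are non negative because $m_{i+1}-m_i\ge h/2$. Moreover,
$$\sum_i\lambda_im_i=m_1+\frac{(y-g)^2-(g'-y)^2}{2h}=y,$$
even when the neighbouring gaps have different lengths.

We have $\sigma_x/\sigma=1+O(\varrho)$ and $|a(x)-a(Y)|\delta\le C\varrho\sigma$, while $|m_i-y|+|x-Y|\le C\kappa\sigma M$. Thus (2) gives
$$z_x(m_i)=w+\frac{(m_i-y)-(x-Y)}\sigma+O(\varrho M).\tag{4}$$
The fraction is $O(\kappa M)$, and it has mean zero under the weights in (3). Lemma 2.2 now yields
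$$|\Phi^{-1}(F(y))-w|\le C(\varrho M+\kappa^2M^3),\tag{5}$$
which bounds the first term.

For the second term, write $y=g+\theta h$. Step 4 of the algorithm gives
$$|Y_{n+1}-y|=\frac{h\theta(1-\theta)|q_{g'}-q_g|}{(1-\theta)q_g+\theta q_{g'}}\le h\,\frac{|q_{g'}-q_g|}{\max(q_g,q_{g'})}.$$
Here
$$q_g=\sum_x\pi_n(x)\frac{\Phi(z_x(m_1))-\Phi(z_x(m_0))}{m_1-m_0},$$
and similarly for $q_{g'}$. Put $r=\kappa M^2+\varrho\sigma M/h$. If $r$ is below a small constant, (4) shows that $q_g$ and $q_{g'}$ both equal $\sigma^{-1}\phi(w)(1+O(r))$. If not, we use $|Y_{n+1}-y|\le h$. In either case
$$|Y_{n+1}-y|\le Chr\le C\sigma(\kappa^2M^3+\varrho M).$$

The only other case with positive probability is $y=0$. Then $Y_{n+1}=y$, and the bound on $Z'_n-w$ follows from the one sided limits of (5) at zero. ∎

The formulas in this proof show that one step of algorithm 1 needs at most six thresholds. Each is found by inverting three monotone roundings, so the cost per step is constant.

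### 2.3 The systematic error

The zero mean parts of the $e_n$ will sum to $O(\epsilon)$. The bias needs more care, since bounding it by its supremum loses the result. To measure proximity to a power of two, let $\langle y\rangle$ be the distance from $y$ to the integers, and set
$$\chi(x)=\big(1+\langle\log_2|x|\rangle^2/\delta\big)^{-1},\qquad\chi(0)=0.$$
We write $V=x+a(x)\delta+\sigma_xZ$ for an exact step from $x$.

**Lemma 2.4.** *Let $x\ne0$ be a float and $t$ a power of two. Let $I=[t,\infty)$ with $t\ge x$, or $I=(-\infty,t]$ with $t\le x$, and put $\ell(v)=|v-t|\mathbf 1_I(v)$. With $w=w_x(v)$, and with the upper sign in the first case,*
$$\mathbb E\ell(\Psi_x(Z))-\mathbb E\ell(V)=\mp\frac1{24\sigma_x^2}\int_Ih(v)^2w\phi(w)\,\mathrm dv+O\big((\varrho+\kappa^3)\sigma_x\chi(x)\big).$$
*In particular, the left hand side is $O(\epsilon\sigma_x\chi(x))$.*

*Proof.* We have $\mathbb E\ell(V)=\int_IG$ for $G(v)=\Phi(\mp w_x(v))$. Similarly, $\mathbb E\ell(\Psi_x(Z))=\sum_mh(m)\Phi(\mp z_x(m))$, summed over the midpoints in $I$.

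By (2), $w$ varies by at most $C\kappa(1+|w|)$ across a gap. Replacing $z_x(m)$ by $w_x(m)$ thus changes a summand by at most $C\varrho\int_{\rm gap}e^{-w^2/4}\,\mathrm dv$. What remains is the midpoint rule for $G$, whose error on a gap is
$$-\frac{h^2}{24}\int_{\rm gap}G''+O\Big(h^4\sup_{\rm gap}|G'''|\Big).$$
By (2), these two terms are at most $C\kappa^2$ and $C\kappa^3$ times $\int_{\rm gap}e^{-w^2/4}\,\mathrm dv$. To finish, note that $G''=\pm w\phi(w)/\sigma_x^2$ and
$$\int_Ie^{-w^2/4}\,\mathrm dv\le\frac{C\sigma_x}{1+(t-x)^2/\sigma_x^2}\le C\sigma_x\chi(x).\qquad∎$$

**Lemma 2.5.** *The bias decomposes as $\beta=\beta_1+\beta_2+\beta_3$, where*
$$|\beta_1(x)|\le C\epsilon\delta|x|,\qquad|\beta_2(x)|\le C\epsilon\sqrt\delta|x|\chi(x),\qquad|\beta_3(x)|\le C\varrho\sqrt\delta|x|.$$
*For the fused scheme $\beta_3=0$, and if $a\equiv0$ then $\beta=\beta_2$. Under assumption 2.2, every interval $I\subset\pm[2^k,2^{k+1}]$ satisfies*
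$$\Big|\int_I\beta_3(R(t))\,\mathrm dt\Big|\le C\epsilon\delta4^k.\tag{6}$$

*Proof.* Take $x\in[1,2)$, and write $h=2\varrho$ for the spacing there.

*The ends of the binade.* Let $R_h$ round to $h\mathbb Z$, with ties going to even multiples. Put $\Psi^*_x(z)=R_h(x+D_x(z))$ and
$$\beta_2(x)=\mathbb E\Psi_x(Z)-\mathbb E\Psi^*_x(Z).$$
The two maps agree after clipping to $[1,2]$, so only the tails $(v-2)^+$ and $(1-v)^+$ contribute. The proof of lemma 2.4 applies equally to $\Psi_x^*$, with the constant gap length $h$. This gives the bound on $\beta_2$.

*The uniform grid.* We have $\Psi_x^*(z)-x=T(A_x+R(s_xz))$, where $T(v)=R_h(x+R(v))-x$. The map $T$ is non decreasing, and depends on $x$ only through the parity of $x/h$. It is odd, because reflection in $x$ preserves parity. It has jumps of size $h$ at points $t_j=(j+\frac12)h(1+O(\varrho))$, for $j\in\mathbb Z$.

For $|\alpha|\le C\delta$ and $c\sqrt\delta\le s\le C\sqrt\delta$, define
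$$H(\alpha,s)=\mathbb ET(\alpha+sZ),\qquad J(\alpha,s)=\mathbb ET(\alpha+R(sZ))-H(\alpha,s).$$
Set $\beta_1(x)=H(A_x,s_x)-a(x)\delta$ and $\beta_3(x)=J(A_x,s_x)$, with $\beta_3=0$ for the fused scheme. By symmetry, $H(0,s)=J(0,s)=0$. The midpoint rule with step $h/s\le C\kappa$ gives
$$\partial_\alpha H=\frac hs\sum_j\phi\Big(\frac{t_j-\alpha}s\Big)=1+O(\varrho+\kappa^2),$$
which bounds $\beta_1$. As $H+J$ is non decreasing in $\alpha$, it also shows that $J(\alpha,s)+2\alpha$ is non decreasing in $\alpha$.

*The rounded product.* Summing over the jumps of $T$ gives
$$J(\alpha,s)=h\sum_j\gamma_s(t_j-\alpha),\qquad\gamma_s(t)=\Phi(t/s)-\Phi(t^*/s),$$
where $t^*$ is the midpoint of the gap containing $t$. If $t$ is a non zero float, $t^*$ is an adjacent midpoint, determined by the value of $T$ at the jump, and $0^*=0$. Since $|t^*-t|\le\varrho|t|$,
$$|\gamma_s(t)|+s|\partial_s\gamma_s(t)|\le C\varrho e^{-t^2/4s^2}.$$

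The function $\gamma_s$ is odd almost everywhere, so $\Gamma_s(t)=\int_{-\infty}^t\gamma_s$ is even. For $t<0$, each complete gap contributes a midpoint rule error to $\Gamma_s(t)$, of size at most $C\varrho^2\int_{\rm gap}e^{-v^2/4s^2}\,\mathrm dv$. The one incomplete gap contributes at most $C\varrho^2se^{-t^2/4s^2}$. The same argument applies to $s\partial_s\gamma_s$, with $-w\phi(w)$ in place of $\Phi(w)$. Hence
$$|\Gamma_s(t)|+s|\partial_s\Gamma_s(t)|\le C\varrho^2se^{-t^2/4s^2}.$$
Now $\mathcal J(\alpha,s)=-h\sum_j\Gamma_s(t_j-\alpha)$ is a primitive of $J$ in $\alpha$. Summing over $j$, and using $h\le Cs$, we find
$$|J|+s|\partial_sJ|\le C\varrho s,\qquad|\mathcal J|+s|\partial_s\mathcal J|\le C\varrho^2s^2.\tag{7}$$
The first inequality bounds $\beta_3$.

*Cancellation.* For $I\subset[1,2]$, the integral in (6) is $h$ times the sum of $\beta_3$ over the floats in $I\cap[1,2)$, up to $O(\varrho^2\sqrt\delta)$. The pieces with $a\equiv0$ contribute nothing. It therefore suffices to treat the floats $x_1<\dots<x_n$ of one parity in a subinterval of a piece with $|a'|\ge1/K$. These share the same function $J$.

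For $v\in[x_i,x_{i+1}]$ we have $|A_{x_i}-a(v)\delta|\le C_1\varrho\delta$ and $|s_{x_i}-\sigma_v|\le C\varrho\sqrt\delta$. Put $\alpha_\pm(v)=a(v)\delta\pm C_1\varrho\delta$. The monotonicity of $J+2\alpha$, together with (7), gives
$$J(\alpha_-(v),\sigma_v)-C\varrho\delta\le\beta_3(x_i)\le J(\alpha_+(v),\sigma_v)+C\varrho\delta.$$
By (7) again, for almost every $v$,
$$J(\alpha_\pm(v),\sigma_v)=\frac{\mathrm d}{\mathrm dv}\left[\frac{\mathcal J(\alpha_\pm(v),\sigma_v)}{\delta a'(v)}\right]+O(\varrho^2),$$
and the bracket is itself $O(\varrho^2)$. Integrating over $[x_1,x_n]$ and adding the last point gives $|h\sum_i\beta_3(x_i)|\le C(\varrho^2+\varrho\delta)=C\epsilon\delta$. ∎

For $x\in[1,2)$ and $\Delta=\Psi_x(Z)-x$, we record from (1) and lemma 2.5 that
$$|\Delta|\le C\sqrt\delta(1+|Z|),\qquad|\mathbb E\Delta|\le C\delta+C\epsilon\sqrt\delta\chi(x).\tag{8}$$

### 2.4 The accumulated error

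The term $\beta_2$ is controlled because only about $\sqrt N$ steps start near a power of two.

**Lemma 2.6.** *Let $\mathcal L_n=\sqrt\delta\sum_{k<n}\chi(\overline X_k)$. For every $p\ge2$, we have $\mathbb Ee^{p\mathcal L_N}\le C$ and $\|\max_{n\le N}|\overline X_n|\|_p\le C$.*

*Proof.* The integral of $\delta^{-1/2}\chi(2^y)$ over one period is at most $\pi$. Hence there is a 1-periodic function $G$ with $|G|+|G'|\le C$ and $G''(y)\ge\delta^{-1/2}\chi(2^y)-\pi$. Put $v(x)=G(\log_2|x|)$ and $v(0)=0$. For $x\in[1,2)$ and any real $\Delta$,
$$v(x+\Delta)-v(x)-v'(x)\Delta\ge c\sqrt\delta\chi(x)\frac{\Delta^2}{\delta+\Delta^2}-C\Delta^2.$$
For $|\Delta|\le\frac12$ this follows from Taylor's theorem, since $v''\ge c\delta^{-1/2}\chi-C$ and $\chi\ge c\chi(x)\delta/(\delta+\Delta^2)$ between $x$ and $x+\Delta$. For $|\Delta|>\frac12$ it holds because $v$ and $v'(x)$ are bounded.

Now take $\Delta=\Psi_x(Z)-x$. By (1), $|\Delta|\ge\sigma_x/2$ with probability at least $\Phi(-1)$. Taking expectations and using (8) gives, for small $\kappa_0$,
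$$Qv-v\ge c\sqrt\delta\chi-C\delta.$$
Thus $\mathcal L_N\le C+C|\mathcal M_N|$, where $\mathcal M$ is the martingale part of $v(\overline X_n)$. Its increments are bounded by $C\sqrt\delta(1+|Z_n|)$. Their conditional exponential moments of any fixed order are therefore at most $1+C\delta$, which proves the first claim.

By (8) and Taylor's theorem,
$$\mathbb E|\Psi_x(Z)|^{4p}\le|x|^{4p}\exp\big(C_2\delta+C_2\sqrt\delta\chi(x)\big).$$
So $S_n=|\overline X_n|^{4p}\exp(-C_2n\delta-C_2\mathcal L_n)$ is a non negative supermartingale. The maximal inequality gives $\mathbb E\max_nS_n^{1/2}\le C$. The second claim now follows from the first by the Cauchy-Schwarz inequality. ∎

Summing $|\beta_3|$ along the path would only give $O(\sqrt N\varrho)$, the size attributed to $\eta'$ in [3]. We exploit the cancellation (6) through an approximate Poisson equation.

**Lemma 2.7.** *Under the hypotheses of theorem 2.1, there is a function $u$ on the floats, with $u(0)=0$, such that*
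$$|u(x)-u(x')|\le C\epsilon\big(|x-x'|+\sqrt\delta|x|\big),$$
$$|\beta(x)-(Qu-u)(x)|\le C\epsilon|x|\big(\delta+\sqrt\delta\chi(x)\big).$$

*Proof.* For the fused scheme take $u=0$. Otherwise let $f=\beta_3\circ R$.

On $[1,2]$, the function $2f(t)/\sigma_t^2$ is bounded by $C\kappa$. By (6) and integration by parts, its integral over any subinterval is $O(\epsilon)$. Subtracting an affine function of size $O(\epsilon)$ makes it orthogonal to $1$ and $t$. Integrating twice then gives a function $U$ with $U=U'=0$ at both ends. Doing this on every binade produces $U\colon\mathbb R\to\mathbb R$ with $U(0)=0$ and
$$|U'|\le C\epsilon,\qquad|U''(t)|\le C\kappa/|t|,\qquad\tfrac12\sigma_t^2U''(t)=f(t)+O(\epsilon\delta|t|).\tag{9}$$

Let $L$ be the even Schwartz function with Fourier transform $(\omega^2/2)/(e^{\omega^2/2}-1)$. It satisfies $\phi*L-L=\frac12\phi''$. Define
$$u_0(t)=\int U(t+\sigma_tz)L(z)\,\mathrm dz,\qquad u=u_0-\beta_3.$$
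The function $u_0$ is $C\epsilon$-Lipschitz, which gives the first claim. By lemma 2.5, the second follows once we show, for $x\in[1,2)$, that
$$Qu_0(x)-u_0(x)=Q\beta_3(x)+O\big(\epsilon\delta+\epsilon\sqrt\delta\chi(x)\big).\tag{10}$$

*Freezing the coefficient.* Let $U_*=U\mathbf 1_{[1/4,8]}$. This is $C^1$, with $|U_*''|\le C\kappa$ and $|U(t)-U_*(t)|\le C\epsilon(t-x)^2$. Put $W(t,s)=\int U_*(t+sz)L(z)\,\mathrm dz$. Then $|\partial_tW|\le C\epsilon$ and $|\partial_t^2W|\le C\kappa$, and $|\partial_sW|\le C\kappa s$ because $L$ is even. Writing $W(t)=W(t,\sigma_x)$, we get
$$|u_0(t)-W(t)|\le C\epsilon\big(\delta+(t-x)^2\big)+C\kappa\delta(1+|t-x|)|t-x|\le C\epsilon\big(\delta+(t-x)^2\big).$$
With $\Delta=\Psi_x(Z)-x$, the left hand side of (10) is therefore $\mathbb EW(x+\Delta)-W(x)+O(\epsilon\delta)$.

*Passing to a Gaussian step.* The linear part $W'(x)\mathbb E\Delta$ is within the error allowed in (10), by (8). The remainder $W(x+d)-W(x)-W'(x)d$ has derivative at most $C\kappa|d|$. Also $|\Delta-\sigma_xZ|\le C(\varrho+\delta)(1+|Z|)$ by (1). Replacing $\Delta$ by $\sigma_xZ$ in the remainder thus costs at most $C\kappa\sqrt\delta(\varrho+\delta)=C\epsilon\delta$.

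By the identity for $L$,
$$\mathbb EW(x+\sigma_xZ)-W(x)=\tfrac12\sigma_x^2\,\mathbb EU_*''(x+\sigma_xZ).$$
From (9), $|\frac12\sigma_x^2U_*''(t)-f(t)|\le C\epsilon\delta+C\kappa\delta|t-x|$ for almost every real $t$. So the last display equals $\mathbb Ef(x+\sigma_xZ)+O(\epsilon\delta)$.

*Returning to the computed step.* We have $|f(t)|\le C\varrho\sqrt\delta|t|$, and the drift shifts $Z$ by $O(\sqrt\delta)$. Comparing the two Gaussian densities gives $\mathbb Ef(x+\sigma_xZ)=\mathbb E\beta_3(R(V))+O(\varrho\delta)$.

Both $\beta_3(R(V))$ and $\beta_3(\Psi_x(Z))$ are bounded by $C\varrho\sqrt\delta(1+|Z|)$. They differ only on the event $\mathcal D$ that $Z$ lies between $w_x(m)$ and $z_x(m)$ for some midpoint $m$. For $m>\frac12$ the points $w_x(m)$ are at least $c\kappa$ apart. By (2), these midpoints contribute at most $C\varrho/\kappa=C\sqrt\delta$ to $\mathbb E((1+|Z|)\mathbf 1_{\mathcal D})$. A midpoint $m<\frac12$ requires $1+|Z|\ge c/\sqrt\delta$, so these also contribute at most $C\sqrt\delta$ in total. Hence $\mathbb E\beta_3(R(V))=Q\beta_3(x)+O(\varrho\delta)$, which proves (10). ∎

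*Proof of theorem 2.1.* Take the $Z'_n$ from algorithm 1, and let $\bar u_n=\mathbb E(u(\overline X_n)\mid\mathcal G_n)$. Since $\pi_n$ is carried by adjacent floats and $\varrho\le\sqrt\delta$, lemma 2.7 gives
$$|\bar u_n|\le C\epsilon|\overline X_n|,\qquad|\bar u_n-u(\overline X_n)|\le C\epsilon\sqrt\delta|\overline X_n|.$$
Put $e'_n=e_n-(\bar u_{n+1}-\bar u_n)$. Both $|x|$ and $\chi(x)$ change by a bounded factor between adjacent floats. So lemmas 2.3, 2.6, and 2.7 give
$$\|e'_n\|_p\le C\epsilon\sqrt\delta,\qquad|\mathbb E(e'_n\mid\mathcal G_n)|\le C\epsilon|\overline X_n|\big(\delta+\sqrt\delta\chi(\overline X_n)\big).$$

Split $\sum_{k<n}e_k$ into three parts: $\bar u_n-\bar u_0$, the sum of these conditional means, and a $\mathcal G$-martingale. The first two are bounded by $C\epsilon(1+\mathcal L_N)\max_k|\overline X_k|$. Lemma 2.6 and the Burkholder-Davis-Gundy inequality then yield
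$$\Big\|\max_{n\le N}\Big|\sum_{k<n}e_k\Big|\Big\|_p\le C\epsilon.$$

Differencing the recursions for $Y$ and $\widehat X$ gives
$$Y_n-\widehat X_n=\sum_{k<n}\Big[\big(a(Y_k)-a(\widehat X_k)\big)\delta+\big(b(Y_k)-b(\widehat X_k)\big)\sqrt\delta Z'_k+e_k\Big].$$
The middle terms are $\mathcal G$-martingale increments. Thus $d_n=\|\max_{k\le n}|Y_k-\widehat X_k|\|_p$ satisfies $d_n^2\le C\epsilon^2+C\delta\sum_{k<n}d_k^2$, and the discrete Grönwall inequality gives $d_N\le C\epsilon$. The theorem follows from $|Y_n-\overline X_n|\le2\varrho|\overline X_n|$ and lemma 2.6. ∎

**Remark 2.1.** Suppose $Z_n$ is first stored in a format with unit roundoff $\varrho'\le\varrho$. Monotonicity, (1), and (2) persist. Each threshold $z$ of $\Psi_x^*$ moves by at most $2\varrho'|z|$, which adds $O(\varrho'\sigma_x)$ to $\beta_1$. The same proof then gives the bound $C(\varrho+N\varrho^2+\sqrt N\varrho')$. The extra term is absorbed when $\varrho'\le\varrho^2$, as for single precision random variables in half precision arithmetic. When $a\equiv0$ it is absent by symmetry, even for $\varrho'=\varrho$.

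### 2.5 Lower bounds

Both terms in theorem 2.1 are necessary, and so is leaving the common filtration.

**Theorem 2.8.** *Let $a=0$, $b(x)=x$, and $x_0=1$. Suppose assumption 2.1 holds and $\sqrt N\varrho$ is sufficiently small.*

*(i) Every coupling of $\overline X$ and $\widehat X$ has $\mathbb E|\overline X_N-\widehat X_N|\ge c(\varrho+N\varrho^2)$.*

*(ii) If, for some filtration, each of $Z_n$ and $Z'_n$ is $\mathcal F_{n+1}$-measurable and independent of $\mathcal F_n$, then $\|\max_n|\overline X_n-\widehat X_n|\|_2\ge c\sqrt N\varrho$.*

*Proof.* If $G$ is Gaussian with mean $m$ and standard deviation $s\ge\varrho|m|$, then
$$\mathbb E\operatorname{dist}(G,\overline{\mathbb R})\ge c\varrho|m|.\tag{11}$$
Indeed, for $m>0$ the floats in $[m,m+8s]$ are at least $\varrho m$ apart, so at least half of this interval is further than $\varrho m/8$ from every float.

(i) Conditioning on $\widehat X_{N-1}$, and using (11) with $\mathbb E|\widehat X_{N-1}|\ge1$, gives the lower bound $c\varrho$. Since $\mathbb E\widehat X_N=1$, it now suffices to prove
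$$1-\mathbb E\overline X_N\ge c\kappa^2-C\varrho.\tag{12}$$

Here $\beta=\beta_2$. For $x\in[1,2)$, lemma 2.4 gives
$$\begin{aligned}\beta(x)={}&-\frac1{24\sigma_x^2}\int_2^\infty(h(v)^2-4\varrho^2)|w|\phi(w)\,\mathrm dv\\&-\frac1{24\sigma_x^2}\int_{-\infty}^1(4\varrho^2-h(v)^2)|w|\phi(w)\,\mathrm dv+O\big((\varrho+\kappa^3)\sigma_x\chi(x)\big).\end{aligned}$$
We have $h\ge4\varrho$ on $(2,\infty)$ and $h\le\varrho$ on $(-1,1)$, while the range $v<-1$ contributes $O(\kappa^2\delta^2)$. So the two integral terms together are at most
$$-\frac{\varrho^2}{8\sigma_x}\big[\phi(w_x(1))+\phi(w_x(2))\big]+C\varrho^2\delta.$$

Put $\psi(x)=\sigma_x\phi(w_x(1))$, with $\psi(0)=0$. The point $1$ is never closer to $x$ than the nearer end of its binade. Hence, by scaling, every float $x\ge0$ has
$$\beta(x)\le-c\kappa^2\psi(x)+C(\varrho+\kappa^3)\sigma_x\chi(x)+C\varrho\delta|x|.$$
For $x<0$ the same holds with an extra term $C\epsilon\sigma_x\chi(x)$. By (8), the path becomes negative with probability at most $C\delta^2$. By lemma 2.6 and the Cauchy-Schwarz inequality, the extra terms have expected sum at most $C\epsilon\delta\le C\varrho$. Therefore
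$$1-\mathbb E\overline X_N\ge c\kappa^2\sum_{n<N}\mathbb E\psi(\overline X_n)-C(\varrho+\kappa^3).$$

It remains to bound the sum below. Let $\ell(v)=(v-1)^+$, which also equals $v-1+(1-v)^+$. Apply lemma 2.4 to the first form when $x\le1$ and to the second when $x>1$. Since $\mathbb E(Z-d)^+\le\phi(d)$ for $d\ge0$, we get $Q\ell-\ell\le\psi+C\epsilon\sigma_x\chi$. Lemma 2.6 and theorem 2.1 then give
$$\sum_{n<N}\mathbb E\psi(\overline X_n)\ge\mathbb E(\overline X_N-1)^+-C\epsilon\ge\mathbb E(\widehat X_N-1)^+-C\epsilon\ge c.$$
The last step holds because $\widehat X_N$ has mean one, variance at least one, and a bounded fourth moment. This proves (12) for small $\kappa$.

(ii) Let $\mathcal E_n=\overline X_n-\widehat X_n$ and $d=\|\max_n|\mathcal E_n|\|_2$. Given $\mathcal F_n$, the increment of $\mathcal E$ has mean $\beta(\overline X_n)$. By lemmas 2.5 and 2.6,
$$\sum_{n<N}\mathbb E(\mathcal E_{n+1}-\mathcal E_n)^2=\mathbb E\mathcal E_N^2-2\sum_{n<N}\mathbb E\big(\mathcal E_n\beta(\overline X_n)\big)\le d^2+C\epsilon d.$$
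We may assume $d$ is below a small constant. By the Paley-Zygmund and Chebyshev inequalities, the event $\{|\widehat X_n|\ge\frac12,\ |\mathcal E_n|\le\frac14\}$ then has probability at least $c$. Since $\overline X_{n+1}$ is a float,
$$|\mathcal E_{n+1}-\mathcal E_n|\ge\operatorname{dist}\big(\overline X_n+b(\widehat X_n)\sqrt\delta Z'_n,\overline{\mathbb R}\big).$$
Applying (11) conditionally on that event shows that each summand is at least $c\varrho^2$. Thus $c\kappa^2\le d^2+C\kappa d$, and so $d\ge c\kappa$. ∎

Inequality (12) says that rounding to nearest pulls this martingale downwards, through the changes of spacing at the powers of two.

Lastly, assumption 2.2 cannot be dropped for the unfused scheme, because a nearly flat drift can be mostly rounded away.

**Lemma 2.9.** *There is a constant $\theta>0$ with the following property. Let $a(x)=\mu x$ with $\mu=\theta\sqrt N\varrho$, and let $A_x=R(\mu\delta x)$, $b(x)=x$, and $x_0=1$. Under assumption 2.1, with $\sqrt N\varrho\le\kappa_0$, the unfused scheme satisfies*
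$$\mathbb E\widehat X_N-\mathbb E\overline X_N\ge\tfrac12\theta\sqrt N\varrho-C(\varrho+N\varrho^2).$$

*Proof.* Take $x\in[1,2)$ and $B=R(s_xZ)$, with the notation from the proof of lemma 2.5. As $0\le A_x\le4\theta\varrho\sqrt\delta$, we have $R(A_x+B)=B$ whenever $|B|>8\theta\sqrt\delta$.

So only the jumps with $|t_j|\le C\theta\sqrt\delta$ contribute to $T(A_x+B)-T(B)$. There are at most $C\theta\sqrt\delta/\varrho$ of them. Each has size $2\varrho$, and lies in $[B,B+A_x]$ with probability at most $C\theta\varrho$. Since $\mathbb ET(B)=0$,
$$|\mathbb E\Psi_x^*(Z)-x|\le C\theta^2\varrho\sqrt\delta=C\theta\mu\delta.$$
The bound on $\beta_2$ and lemma 2.6 do not use assumption 2.2. They give $|\mathbb E\overline X_N-1|\le C\theta\mu+C\epsilon$, with $C$ independent of $\theta\le1$. As $\mathbb E\widehat X_N\ge1+\mu$, it suffices to take $\theta$ small. ∎

## 3 Multilevel Monte Carlo

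Let $P$ be a functional of the linearly interpolated path which is Lipschitz in the supremum norm. On level $l$, with $\delta=2^{-l}$, denote its exact and low precision values by $\widehat P_l$ and $\overline P_l$, with $\widehat P_{-1}=\overline P_{-1}=0$. The nested form [3] of the multilevel decomposition [14] is
$$\mathbb E\widehat P_L=\sum_{l=0}^L\Big[\mathbb E(\overline P_l-\overline P_{l-1})+\mathbb E(\widehat P_l-\widehat P_{l-1}-\overline P_l+\overline P_{l-1})\Big].$$
This identity only requires each of the four paths to have the correct law. We may therefore generate the low precision fine and coarse paths as usual, and obtain each exact path by applying algorithm 1 to its low precision counterpart.

**Corollary 3.1.** *Suppose the hypotheses of theorem 2.1 hold on levels $l$ and $l-1$. With this coupling, and with $C$ also depending on the Lipschitz constant of $P$,*
$$|\mathbb E\overline P_l-\mathbb E\widehat P_l|\le C(\varrho+\delta^{-1}\varrho^2),$$
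$$\mathbb E|\widehat P_l-\widehat P_{l-1}-\overline P_l+\overline P_{l-1}|^2\le C(\varrho^2+\delta^{-2}\varrho^4).$$

*Proof.* Apply theorem 2.1 with $p=2$ on each level, and use the triangle inequality. ∎

The corresponding rounding term in the four way variance bound of [3] is $O(\delta^{-1}\varrho^2)$. Ours is $O(\varrho^2)$ on all levels with $\delta\ge\varrho$. A constant variance of this kind is observed in [3] with Kahan compensated summation, which adds work to every low precision path. Here the extra work falls only on the correction samples. The variance of $\overline P_l-\overline P_{l-1}$ is unaffected.

The first bound also improves the accuracy guaranteed without any correction. Whenever the exact scheme has weak error $O(\delta)$ for $P$, choosing $\delta=\varrho$ gives a total bias of $O(\varrho)$. Balancing $\delta$ against $\delta^{-1/2}\varrho$ would give only $O(\varrho^{2/3})$.

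## 4 Conclusions

For the scalar equations considered here, most of the rounding error in the Euler-Maruyama scheme amounts to a change of random sample. While $N\varrho^2$ is small, an exact path lies within $O(\varrho+N\varrho^2)$ of the computed one, and it can be constructed sequentially. Driftless geometric Brownian motion shows that this order is optimal. The systematic error from adding the drift to the diffusion averages out under assumption 2.2, and a fused multiply-add removes the need for that assumption.

We have not treated systems of equations or the piecewise polynomial approximate random variables of [3]. When the drift is non zero and the Gaussian inputs are themselves stored in the working precision, remark 2.1 gives only $O(\sqrt N\varrho)$. The constants are not explicit, and the practical savings from corollary 3.1 remain to be measured.

## References

1. S. Omland. *Mixed precision multilevel Monte Carlo algorithms for reconfigurable hardware systems.* PhD thesis, TU Kaiserslautern, 2016.
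2. A. Arciniega and E. Allen. Rounding error in numerical solution of stochastic differential equations. *Stoch. Anal. Appl.* 21, 2003.
3. M. B. Giles and O. Sheridan-Methven. Rounding error using low precision approximate random variables. arXiv:2012.09739, 2020.
4. W. Kahan. Further remarks on reducing truncation errors. *Commun. ACM* 8, 1965.
5. I.-B. Haas and M. B. Giles. A nested MLMC framework for efficient simulations on FPGAs. arXiv:2502.07123, 2025.
6. S. M. Hammel, J. A. Yorke, and C. Grebogi. Do numerical orbits of chaotic dynamical processes represent true orbits? *J. Complexity* 3, 1987.
7. J. Komlós, P. Major, and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32, 1975.
8. A. Alfonsi, B. Jourdain, and A. Kohatsu-Higa. Pathwise optimal transport bounds between a one-dimensional diffusion and its Euler scheme. *Ann. Appl. Probab.* 24, 2014.
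9. J. Backhoff-Veraguas, S. Källblad, and B. A. Robinson. Adapted Wasserstein distance between the laws of SDEs. arXiv:2209.03243, 2022.
10. R. A. Wannamaker, S. P. Lipshitz, J. Vanderkooy, and J. N. Wright. A theory of nonsubtractive dither. *IEEE Trans. Signal Process.* 48, 2000.
11. T. Kailath. An innovations approach to least-squares estimation, part I. *IEEE Trans. Automat. Control* 13, 1968.
12. M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.* 23, 1952.
13. M. I. Gordin. The central limit theorem for stationary processes. *Dokl. Akad. Nauk SSSR* 188, 1969.
14. M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 2008.
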